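# Noise-Tolerant Parallel Learning of Geometric Concepts by Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty, Goldman and Mathias showed that, in constant dimension, concepts defined by surfaces of polynomial variant can be learned in parallel under any product distribution, even with malicious classification noise of any rate below 1/2. We give a short proof with a slightly smaller sample bound. To classify a point, we run a knockout tournament among the examples, with one round for each coordinate. The coordinates of the winner are independent one-dimensional nearest neighbors, so the analysis takes place on a line and needs no grid. A single majority vote provides both confidence and noise tolerance. The same two lemmas also give their theorem on halfspaces of known slopes under an arbitrary distribution, with its sample, processor and time bounds.

**Keywords:** PAC learning, geometric concepts, nearest neighbors, parallel algorithms

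## 1. Introduction

We give short proofs of the two principal learning results of Bshouty, Goldman and Mathias [3]. The first concerns Boolean functions of halfspaces with known slopes under an arbitrary distribution (their Theorem 1 and Corollary 2). The second, our main subject, concerns concepts of bounded *variant* under an unknown product distribution (their Theorem 7 and Corollary 5). It contains their product-distribution result for halfspaces of unrestricted slopes.

The earlier approach to product distributions constructs a grid, proves that its cells have nearly equal weight, counts the cells that meet the boundary of the target, and shows that a second sample labels the other cells correctly. We use none of these steps.

To classify $x$, we divide $\phi^d$ examples into groups of $\phi$ and keep from each group the example closest to $x$ in the first coordinate. We regroup the survivors and compare second coordinates, and so on. After $d$ rounds one example remains. No round disturbs the distribution of the other coordinates, so we can move from $x$ to the winner one coordinate at a time and treat each move as a problem about random numbers on a line.

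The complete proof of the main theorem consists of Lemma 1, Lemma 2 and Section 6. Section 5 treats known slopes. The only outside results we use are the inequalities of Markov and Hoeffding.

## 2. Preliminaries

We work in the PAC model [15] over $[0,1]^d$, with $d$ constant. The target is a Borel function $f$ with values in $\{0,1\}$, and examples are drawn independently from an unknown distribution $\mathcal D$. Given $0<\epsilon,\delta\le 1/2$, the learner must output $h$ such that $\mathcal D(h\ne f)\le\epsilon$ with probability at least $1-\delta$. A *product distribution* has the form $\mathcal D_1\times\cdots\times\mathcal D_d$. Its factors may have atoms.

Under *malicious classification noise* [14], an independent coin hands each example to an adversary with probability at most $\eta<1/2$. The adversary may inspect the whole sample, and then chooses the labels of the examples it was handed. The learner knows $\eta$. Throughout the paper we put

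$$\gamma=\frac12-\eta,\qquad \alpha=\frac{\epsilon\gamma}{4},\qquad k=\left\lceil\frac{2}{\gamma^2}\ln\frac{2}{\epsilon\delta}\right\rceil .$$

As in [3] and [16], *NC-learning* means learning in polylogarithmic time with polynomially many processors on an arithmetic CRCW PRAM, and *$NC^{MC}_\eta$-learning* is the same with noise. Our hypotheses store the sample, so our time and processor bounds cover both constructing the hypothesis and evaluating it at a point.

The class $\mathcal C_s^{\text{linear}}$ consists of all Boolean functions of $s$ halfspaces, open or closed. In $\mathcal C_s^{\text{R-linear}}$ the normal vectors must belong to a known set $A$ of size $r$.

A surface, possibly disconnected, is *1-variant* if every axis-parallel line meets it at most once. Hyperplanes also count as 1-variant.¹ The class $\mathcal C_v^{\text{non-linear}}$ consists of the concepts defined by at most $v$ such surfaces. By this we mean that the label is constant on a segment whenever each surface either misses the segment or contains it. In particular $\mathcal C_v^{\text{linear}}\subseteq\mathcal C_v^{\text{non-linear}}$. As in [3], the learner is given $s$ or $v$.

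A *ray* is a set $(-\infty,c)$ or $(-\infty,c]$. It *separates* two numbers if it contains exactly one of them. A 1-variant surface either contains a given axis-parallel line or meets it in at most one point, and comparison with that point is described by two rays. Hence every $f\in\mathcal C_v^{\text{non-linear}}$ has the following property, which is the only one we use.

> (∗) On each axis-parallel line, $f$ is determined by the membership of the free coordinate in at most $2v$ rays, which may depend on the line.

We say that a number $u'$ *shields* $u$ from $w$ if $u\le u'<w$ or $w<u'\le u$.

**LEMMA 1** *Fix a ray $R$, and let $u_0,\dots,u_m$ be independent, identically distributed real numbers. Except with probability at most $2/(m+1)$, one of $u_1,\dots,u_m$ shields $u_0$ from every number that $R$ separates from $u_0$.*

**Proof:** Call $u_j$ *exposed* if it is strictly the largest of the $u$'s in $R$, or strictly the smallest of those outside $R$. At most two are exposed, so by symmetry $u_0$ is exposed with probability at most $2/(m+1)$. If $u_0\in R$ is not exposed, then some other $u_j\in R$ satisfies $u_0\le u_j$, and $u_j<w$ for every $w\notin R$. The case $u_0\notin R$ is symmetric. □

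## 3. Previous Work

For product distributions, [3] obtains a balanced grid from Vapnik–Chervonenkis theory and bounds the number of cells that a surface meets. The closest later work we know is the downsampling method of Harms and Yoshida [8]. It gives agnostic learners for many classes, also in high dimension. It too rests on a nearly balanced grid and a count of boundary cells, with a separate treatment of finite distributions.

Dropping the grid also removes two difficulties. First, a marginal with a heavy atom cannot be cut into intervals of nearly equal weight. Second, the cell count fails for disconnected surfaces. Place a tiny disc in each cell of a planar grid, so that the discs have disjoint projections on both axes. Collecting corresponding quarter arcs shows that their union has variant at most 4, yet every cell is split. Our proof covers both situations unchanged.

Sequential distribution-free learners for halfspaces of unrestricted slopes appear in [4] and follow from the composition theorems of [1] and [2]. They need a base class of bounded VC-dimension, whereas variant 1 already gives infinite VC-dimension [3].

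Several of our ingredients are known. Nearest neighbor classification was analyzed by Cover and Hart [5]. Voting over neighbors from disjoint parts of a sample was studied by Qiao, Duan and Cheng [12] and by Ryu and Kim [13], and Lemma 2 is an elementary use of that idea. The symmetry in Lemmas 1 and 4 is the usual leave-one-out argument, as in [9]. Changing one coordinate at a time is standard in the study of influences [11]. Splitting a sample on successive coordinates occurs in Gessaman's partitions [7]. Section 5 keeps the hyperplane arrangement of [3] and simplifies its analysis and implementation. We have not seen the tournament of Section 6 or its independence property elsewhere.

## 4. Voting To Handle Malicious Classification Noise

A *selection rule* takes a point $x$ and a block of $N$ points, and selects a member of the block without seeing any labels. Its *error* is $\Pr[f(Y)\ne f(X)]$, where $X$ and the block are drawn independently from $\mathcal D$ and $Y$ is the point selected for $X$.

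Given a rule, our learner draws and stores $k$ blocks of $N$ labeled examples. To compute $h(x)$, it selects an example for $x$ from each block and returns the majority of their $k$ labels, with ties going to 0.

We use Hoeffding's inequality [10] in the following form. If $k$ independent events each have probability at most $1/2-\beta$, where $\beta>0$, then the probability that at least half of them occur is at most $e^{-2k\beta^2}$.

**LEMMA 2** *If the rule has error at most $\alpha$, then with probability at least $1-\delta$ we have $\mathcal D(h\ne f)\le\epsilon$, whatever the adversary does.*

**Proof:** Let $p(x)$ be the error of the rule given $X=x$. Its mean is at most $\epsilon\gamma/4$, so by Markov's inequality $B=\{x:p(x)>\gamma/2\}$ has weight at most $\epsilon/2$.

Call a block *bad for $x$* if the example selected for $x$ was handed to the adversary or has true label different from $f(x)$. This does not depend on the labels the adversary chooses. For fixed $x\notin B$, the blocks are bad independently, each with probability at most $\eta+\gamma/2=1/2-\gamma/2$. So at least half are bad with probability at most $e^{-k\gamma^2/2}\le\epsilon\delta/2$.

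The set $B'$ of points $x\notin B$ for which this happens therefore has expected weight at most $\epsilon\delta/2$. By Markov's inequality, its weight is at most $\epsilon/2$ with probability at least $1-\delta$. Outside $B\cup B'$ the vote is correct. □

## 5. Learning $\mathcal C_s^{\text{R-linear}}$ Under an Arbitrary Distribution

### 5.1. The Selection Rule

A block consists of $m$ *pivots* $z_1,\dots,z_m$ and $n$ *candidates*. The *pattern* of a point $x$ lists the signs, in $\{-,0,+\}$, of the $rm$ numbers $a\cdot(x-z_j)$ with $a\in A$. We select the first candidate that has the same pattern as $x$. If there is none, we select the first candidate.

### 5.2. Analysis

We include a proof of the following standard count.

**LEMMA 3** *Any $M$ affine functions on $\mathbb R^d$ have at most $(2M+1)^d$ sign patterns.*

**Proof:** We use induction, the cases $M=0$ and $d=0$ being clear. The patterns of the first $M-1$ functions partition space into convex sets. If the last function splits one of these sets, it makes at most three parts, and its zero set is a hyperplane meeting that set. At most $(2M-1)^{d-1}$ of the sets meet a given hyperplane. The total is thus at most $(2M-1)^d+2(2M-1)^{d-1}\le(2M+1)^d$. □

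**LEMMA 4** *Let $t=(2rm+1)^d$. For $f\in\mathcal C_s^{\text{R-linear}}$, the rule has error at most $t/(n+1)+2s/(m+1)$.*

**Proof:** Given the pivots, at most $t$ points among $X$ and the $n$ candidates have a pattern shared by none of the others. By symmetry, $X$ is such a point with probability at most $t/(n+1)$.

Now take a halfspace of the target, with normal $a$, and apply Lemma 1 to $a\cdot X,a\cdot z_1,\dots,a\cdot z_m$. Except with probability $2/(m+1)$, some $a\cdot z_j$ shields $a\cdot X$ from $a\cdot y$ for every $y$ that the halfspace classifies differently from $X$. No such $y$ then has the pattern of $X$.

Outside these $s+1$ exceptional events, the selected point agrees with $X$ on all $s$ halfspaces, and hence on $f$. □

### 5.3. A Parallel Algorithm

**THEOREM 1** *For every $\eta<1/2$, the class $\mathcal C_s^{\text{R-linear}}$ is $NC^{MC}_\eta$-learnable under any distribution with*

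$$Q=O\left(\frac{(sr)^d}{\epsilon^{d+1}\gamma^{d+3}}\log\frac1{\epsilon\delta}\right)$$

*examples, $O(Qrs/(\epsilon\gamma))$ processors and $O(\log k)$ time.*

**Proof:** Take $m=\lceil4s/\alpha\rceil$ and $n=\lceil2t/\alpha\rceil$. Lemmas 4 and 2 give correctness with $Q=k(m+n)$ examples.

In each block, $rmn$ processors flag the candidates having the pattern of $x$ in constant time, using concurrent writes. The first raised flag among $q$ flags can be found in constant time by $q^2$ processors, by letting each raised flag cancel all later ones. As in [6], we apply this to $O(\sqrt n)$ groups of $O(\sqrt n)$ candidates, and then inside the first group that contains a flag. This needs $O(n)$ processors. Adding the $k$ votes takes $O(\log k)$ time. □

For comparison, Theorem 1 of [3] has $\eta=0$,

$$m_1=\frac{4s}{\epsilon}\ln\frac{4s}{\delta},\qquad m_2=O\left(\frac{(sr)^d}{\epsilon^{d+1}}\log^d\frac s\delta\,\log\frac{sr}{\epsilon\delta}\right).$$

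It allows $m_1+m_2$ examples, $O(m_1rm_2+(m_1r)^d)$ processors and $O(\log m_1)$ time. When $\gamma=1/2$, our $Q$ satisfies the bound on $m_2$, and both $s/\epsilon$ and $k$ are $O(m_1)$. So all three bounds are met. The case $\eta>0$ gives their Corollary 2.

## 6. Learning $\mathcal C_v^{\text{non-linear}}$ Under a Product Distribution

### 6.1. The Selection Rule

In this section $\mathcal D=\mathcal D_1\times\cdots\times\mathcal D_d$, and a block is a list of $\phi^d$ points. The rule is given in Figure 1.

> **Tournament**$(x)$:
>
> For $i=1$ to $d$:
> - Divide the list into consecutive groups of $\phi$ points.
> - From each group keep only the point whose $i$th coordinate is nearest to $x_i$, taking the earliest in case of a tie.
>
> Select the one remaining point.

*Figure 1.* The selection rule for product distributions.

### 6.2. Analysis

Let $X$ be drawn from $\mathcal D$, and let $Y$ be the point selected for $X$ from a random block.

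**LEMMA 5** *The pairs $(X_1,Y_1),\dots,(X_d,Y_d)$ are independent. The $i$th is distributed as $(u_0,w)$, where $u_0,\dots,u_\phi$ are independent draws from $\mathcal D_i$ and $w$ is the earliest of $u_1,\dots,u_\phi$ that is nearest to $u_0$.*

**Proof:** Fix $X=x$, and let $\nu_i$ be the distribution of $w$ given $u_0=x_i$. We claim that after round $i$ the surviving points are independent, each with distribution

$$\nu_1\times\cdots\times\nu_i\times\mathcal D_{i+1}\times\cdots\times\mathcal D_d .$$

This holds for $i=0$. In round $i$, the winner of a group is determined by the $i$th coordinates of its members. By induction these are $\phi$ independent draws from $\mathcal D_i$, and they are independent of all the other coordinates. So the winner's $i$th coordinate has distribution $\nu_i$, while its other coordinates are independent of that one and keep their joint distribution. Winners of different groups are independent because the groups are disjoint. This proves the claim.

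Thus, given $X=x$, the point $Y$ has distribution $\nu_1\times\cdots\times\nu_d$. The lemma follows because $\nu_i$ depends only on $x_i$, and the $X_i$ are independent. □

**LEMMA 6** *If $f$ satisfies (∗), the tournament has error at most $4dv/(\phi+1)$.*

**Proof:** In the notation of Lemma 5, none of $u_1,\dots,u_\phi$ shields $u_0$ from $w$, since it would be strictly nearer to $u_0$ than $w$ is. By Lemma 1, any fixed ray therefore separates $X_i$ from $Y_i$ with probability at most $2/(\phi+1)$.

Put $W_i=(Y_1,\dots,Y_i,X_{i+1},\dots,X_d)$, so that $W_0=X$ and $W_d=Y$. The points $W_{i-1}$ and $W_i$ lie on a line in direction $i$ that is determined by the pairs $(X_j,Y_j)$ with $j\ne i$. Condition on these pairs. This fixes the line and its at most $2v$ rays, and by Lemma 5 it leaves the distribution of $(X_i,Y_i)$ unchanged. If $f(W_{i-1})\ne f(W_i)$, one of those rays separates $X_i$ from $Y_i$. Hence

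$$\Pr[f(X)\ne f(Y)]\le\sum_{i=1}^d\Pr[f(W_{i-1})\ne f(W_i)]\le d\cdot2v\cdot\frac{2}{\phi+1}.\qquad\square$$

### 6.3. A Parallel Algorithm

**THEOREM 2** *For every $\eta<1/2$, the class $\mathcal C_v^{\text{non-linear}}$ is $NC^{MC}_\eta$-learnable under any unknown product distribution with*

$$O\left(\left(\frac{v}{\epsilon\gamma}\right)^d\frac1{\gamma^2}\log\frac1{\epsilon\delta}\right)$$

*examples and processors, in time $O\big(\log\frac{v}{\epsilon\gamma}+\log k\big)$.*

**Proof:** Take $\phi=\lceil4dv/\alpha\rceil$. Lemmas 6 and 2 give correctness with $k\phi^d$ examples. Assign a processor to each example. Each of the $d$ rounds computes minima of $\phi$ numbers, which takes $O(\log\phi)$ time, and the vote takes $O(\log k)$ time. □

This proves Corollary 5 of [3]. Setting $\eta=0$ gives their Theorem 7, with $\log(1/\epsilon)$ in place of $\log(v/\epsilon)$.

**COROLLARY 1** *The class $\mathcal C_v^{\text{non-linear}}$ is NC-learnable under any product distribution with sample complexity*

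$$O\left(\left(\frac v\epsilon\right)^d\left(\log\frac1\epsilon+\log\frac1\delta\right)\right).$$

Since $\mathcal C_s^{\text{linear}}\subseteq\mathcal C_s^{\text{non-linear}}$, Theorem 5 and Corollary 4 of [3] follow as well.

## 7. Concluding Remarks

Both theorems follow from a rule that usually selects an example with the right true label. Under a product distribution, the tournament does this for every concept whose label changes few times along each axis-parallel line.

The shorter argument has two costs. Evaluating our hypothesis reads the whole sample, so it takes more total work than looking up a grid cell. Also, the exponent of $1/\gamma$ in our bounds grows with $d$, whereas voting inside a cell on which the target is constant costs only a factor $1/\gamma^2$. Neither cost affects the statements reproved here, which bound the resources of the learner for each fixed $\eta<1/2$. We have not revisited the supplementary results of [3] on statistical queries, boosting and curves of bounded length, or its explicit constants for the uniform distribution.

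## Notes

1. The definition in [3] makes an exception for surfaces lying in a hyperplane $y_i=c$. A convex flat piece, such as a face of a box, meets each line in an interval. It therefore contributes at most two rays, and (∗) still holds. Flat pieces of arbitrary shape and labeling are also covered when their hyperplanes have probability zero, because almost surely no line used in Lemma 6 lies in such a hyperplane. When the hyperplane has positive probability some restriction is necessary, since arbitrary subsets of it cannot be learned.
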